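# STRONG CONVERGENCE OF A MULTI-STEP ITERATION AND THE NONLINEAR HILLE–YOSIDA THEOREM IN HIERARCHICALLY SMOOTH REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove strong convergence, along a suitable sequence of parameters, of an implicit multi-step iteration for a semigroup with Lipschitz constants at most $e^{\omega t}$ on a separable closed convex set. It follows that the semigroup is given by the Crandall–Liggett exponential formula. Its generator is densely defined even without separability. The space is assumed to be hierarchically smooth. This class of reflexive spaces contains the reflexive asymptotically uniformly smooth spaces and is stable under renorming, closed subspaces and countable $\ell_r$-sums, $1<r<\infty$. Thus the given norm is arbitrary, and the space may have trivial type and arbitrarily large countable Szlenk index. For groups of isometries, we show that the generator is densely defined in every reflexive space.

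AMS Mathematics Subject Classification: 47H20, 47H06, 47H09, 46B80.

*Key words and phrases:* Strong convergence, Multi-step iteration, Lipschitzian semigroup, Accretive operator, Hille–Yosida theorem.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $\omega\ge0$. A family $\Im=\{T(t):t\ge0\}$ of self-mappings of $C$ is a *semigroup of type $\omega$* if

(i) $T(0)=I$ and $T(t+s)=T(t)T(s)$;

(ii) every orbit $t\mapsto T(t)x$ is continuous;

(iii) $\|T(t)x-T(t)y\|\le e^{\omega t}\|x-y\|$.

The case $\omega=0$ gives the nonexpansive semigroups. The *generator* is $\lim_{t\downarrow0}(T(t)x-x)/t$, defined where the strong limit exists. Put
$$[x,y]_\mu=\frac{\|x+\mu y\|-\|x\|}{\mu}\quad(\mu>0),\qquad [x,y]=\lim_{\mu\downarrow0}[x,y]_\mu .$$
The quotient is nondecreasing in $\mu$ and bounded in absolute value by $\|y\|$. For $A\subset X\times X$, the operator $A+\omega I$ is *accretive* if
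$$[x-x',v-v']+\omega\|x-x'\|\ge0\qquad\text{for }(x,v),(x',v')\in A .$$

Nakajo and Takahashi [12] and Kim and Xu [8] approximated common fixed points of semigroups in Hilbert spaces by hybrid methods built on the means $t^{-1}\int_0^tT(s)x\,ds$. Liu, Wang and Su [10] added a second, Ishikawa-type step. When $\Im$ solves an evolution equation $x'+Ax\ni0$, these methods find a zero of $A$.

The axioms (i)–(iii), however, mention no equation. The nonlinear Hille–Yosida problem asks whether they always provide an operator $A$, with $A+\omega I$ accretive, such that
$$T(t)x=\lim_{n\to\infty}\Big(I+\frac tnA\Big)^{-n}x,\qquad x\in C. \tag{1.1}$$
The classical candidate for $(I+\lambda A)^{-1}u$ is the limit as $h\to0$ of the implicit one-step process
$$x_h=\frac{h}{\lambda+h}\,u+\frac{\lambda}{\lambda+h}\,T(h)x_h. \tag{1.2}$$
The difficulty is to obtain strong convergence.

Kōmura [9] solved the problem in Hilbert spaces, and Crandall and Liggett [5] in finite-dimensional spaces. Baillon [1] treated uniformly smooth spaces, and Reich [13] reflexive spaces with a uniformly Gâteaux differentiable norm. An account is given in [6]. These infinite-dimensional results use smoothness of the very norm for which (iii) holds. Renorming does not help, because it destroys (iii).

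We remove the dependence on the norm by replacing (1.2) with a multi-step process that runs many step lengths at once. Let $\Pi$ be the countable set of *labelled partitions*. These are the finite sets $\pi$ of pairs $(I,k)$, where the intervals $I=[a,b)$ have rational endpoints and partition $[0,1)$, and the labels $k$ are positive integers. Give $\Pi$ the metric
$$d(\pi,\pi')=1-\sum_{(I,k)\in\pi\cap\pi'}|I|. \tag{1.3}$$
Write $\pi_n\to\infty$ if the least label of $\pi_n$ tends to infinity.

Let $u\in C$, $\lambda>0$, $\lambda\omega<1$, and let $M=2^K$, where $K$ is the largest label of $\pi$. Our process is
$$\begin{cases}
a_j=\sum\{2^{-k}|I| : (I,k)\in\pi,\ 2^kj/M\in\mathbb Z\},\\
\alpha_j=1-e^{-a_j/\lambda},\\
z_j=\alpha_ju+(1-\alpha_j)T(1/M)z_{j-1},\qquad j=1,\dots,M,\\
z_0=z_M .
\end{cases}\tag{1.4}$$
Since $\sum a_j=1$, the mapping $z_0\mapsto z_M$ has Lipschitz constant at most $e^{\omega-1/\lambda}<1$. Thus (1.4) determines a unique point $z_0=:J^\pi_\lambda u$.

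We next describe the spaces. All seminorms are continuous, and $\rightharpoonup$ denotes weak convergence.

**Definition 1.1.** Let $\mathcal P$ be a countable, possibly empty, family of seminorms on $X$. A seminorm $p$ is *asymptotically smooth modulo $\mathcal P$* if for every $\varepsilon>0$ there is $t>0$ such that
$$\limsup_n p(x+tx_n)\le1+\varepsilon t \tag{1.5}$$
whenever $p(x)\le1$, $p(x_n)\le1$, $x_n\rightharpoonup0$, and $q(x_n)\to0$ for all $q\in\mathcal P$.

For countable ordinals $\xi$, define $\mathfrak S_\xi(X)$ recursively as the set of seminorms equivalent to one that is asymptotically smooth modulo a countable subset of $\bigcup_{\eta<\xi}\mathfrak S_\eta(X)$. We call $X$ *hierarchically smooth* if it is reflexive and its norm belongs to some $\mathfrak S_\xi(X)$.

By convexity, (1.5) remains true for all smaller $t$. The class has the following properties.

(a) It contains every reflexive asymptotically uniformly smooth space. Take $\mathcal P=\emptyset$.

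(b) It is stable under isomorphisms and closed subspaces. Indeed, if $Q:X\to X'$ is bounded and linear and $p\in\mathfrak S_\xi(X')$, then $p\circ Q\in\mathfrak S_\xi(X)$, by induction on $\xi$.

(c) It is stable under countable $\ell_r$-sums, $1<r<\infty$. By the observation in (b), the coordinate seminorms all lie in some $\mathfrak S_\xi$ of the sum. Modulo these seminorms, the left side of (1.5) for the norm is at most $(1+t^r)^{1/r}$.

Examples, under *every* equivalent norm, are $(\sum\ell_1^n)_{\ell_2}$, $(\sum\ell_\infty^n)_{\ell_2}$, and $(\sum L^{r_n})_{\ell_2}$ with $r_n\downarrow1$. None of these is superreflexive or has nontrivial type. The class also contains Szlenk's reflexive spaces of arbitrarily large countable index [14], which are built by iterated sums.

We shall prove that, if $X$ is hierarchically smooth and $C$ is separable, then (1.4) converges strongly along some $\pi_n\to\infty$, and the limits are the resolvents of an operator satisfying (1.1). The main tool is a nonlinear form of Mazur's lemma, proved in Section 2. Section 4 treats groups of isometries in all reflexive spaces by a different method. We do not settle the problem for semigroups in an arbitrary reflexive space.

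Three ideas are borrowed. The estimate in Lemma 2.2 adapts the concentration argument of Kalton and Randrianarivony [7]. Extracting an infinite branch from arbitrarily large countable ordinals is a device of Szlenk [14] and Bourgain [3]. Building $A$ from limits of approximate resolvents follows [5, 1].

## 2. Strong convergence for Lipschitzian mappings of partitions

In this section $X$ is reflexive. Say that a seminorm $p$ has *property* (M) if the following holds. For every $\varepsilon>0$ and every countable family $\mathcal F$ of nonexpansive mappings $\Pi\to X$, there are $\pi_n\to\infty$ and points $y_F$ such that
$$F(\pi_n)\rightharpoonup y_F,\qquad \limsup_n p(F(\pi_n)-y_F)\le\varepsilon\qquad(F\in\mathcal F).$$
The property passes to equivalent seminorms, and the zero seminorm has it by reflexivity.

The points $y_F$ depend on $\varepsilon$ and need not have a strong cluster point as $\varepsilon\to0$. The first lemma overcomes this.

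**Lemma 2.1.** *Let $p_1\le p_2\le\cdots$ have property* (M), *and let $F_1,F_2,\dots:\Pi\to X$ be nonexpansive. Then there are $\pi_n\to\infty$ and $y_i\in X$ such that $F_i(\pi_n)\rightharpoonup y_i$ and $p_k(F_i(\pi_n)-y_i)\to0$ for all $i,k$.*

*Proof.* Let $Y$ be the closed linear span of the ranges of the $F_i$. It is separable.

A *cell* is a triple $c=(I,k,\zeta)$, where $I\subset[0,1)$ is a rational interval as above, $k\ge1$ is its label, and $\zeta<\omega_1$ is its *height*. Here $\omega_1$ is the first uncountable ordinal. A *state* is a finite set of cells whose intervals partition $[0,1)$. The distance between states is defined as in (1.3). States whose cells all have height $0$ are identified with elements of $\Pi$.

Well-order the cells, first by height and then by a fixed enumeration of the pairs $(I,k)$. Each cell has countably many predecessors. The largest cell of a state is its *top*.

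*Step 1. We extend every $F_i$ to a nonexpansive $Y$-valued mapping on all states.*

Let $c=(I,k,\zeta)$ with $\zeta>0$, and suppose the extension has been made to all states with top smaller than $c$. Choose ordinals $\zeta_1\le\zeta_2\le\cdots<\zeta$ such that each $\eta<\zeta$ is at most some $\zeta_m$. Let $\varphi$ be the increasing affine mapping of $[0,1)$ onto $I$. For a state $s$ with top $c$ and for $\pi\in\Pi$, put
$$s[\pi]=(s\setminus\{c\})\cup\{(\varphi(I'),k+1,\zeta_m):(I',m)\in\pi\}.$$
This state has top smaller than $c$, and $d(s[\pi],s[\pi'])\le|I|\,d(\pi,\pi')$.

There are countably many states with top $c$. Hence the mappings $\pi\mapsto F_i(s[\pi])/|I|$ form a countable family of nonexpansive mappings. Property (M) for $p_k$ gives one sequence $\pi^c_n\to\infty$ such that, for all $i$ and all such $s$, the weak limit
$$F_i(s):=\operatorname*{w-lim}_nF_i(s[\pi_n^c])$$
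exists and
$$\limsup_n p_k\big(F_i(s[\pi_n^c])-F_i(s)\big)\le2^{-k-1}|I|. \tag{2.1}$$
If $s'$ also has top $c$, then $d(s[\pi],s'[\pi])=d(s,s')$. If $s'$ has smaller top, then $c\notin s'$, so $d(s[\pi],s')\le d(s,s')$. In both cases, weak lower semicontinuity of the norm gives $\|F_i(s)-F_i(s')\|\le d(s,s')$. This completes the recursion.

*Step 2. We estimate the change along a descent.*

Define pseudometrics on the states by
$$P_j(s,s')=\max_{i\le j}p_j(F_i(s)-F_i(s')).$$
They increase with $j$. Let $s$ have top $c=(I,k,\zeta)$ with $\zeta>0$. Call the passage from $s$ to $s[\pi_n^c]$ a *move* if
$$P_k(s,s[\pi_n^c])\le2^{-k}|I|.$$
By (2.1), every large $n$ gives a move. Given $\eta<\zeta$, every large $n$ also creates only cells of height at least $\eta$. A move lowers the top, so every sequence of moves is finite.

A move decreases the sum $\sum_{(I,k,\zeta)\in s}2^{1-k}|I|$ by exactly $2^{-k}|I|$, where $I$ and $k$ belong to the removed cell. Consequently, if all labels of $s$ are at least $j$ and $s'$ is obtained from $s$ by moves, then
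$$P_j(s,s')\le2^{1-j}. \tag{2.2}$$

*Step 3. We select a Cauchy sequence.*

The height of a state is the least height of its cells. Call a set of states *large* if their heights are unbounded in $\omega_1$. If a large set is a countable union, one of the terms is large. Since $Y$ is separable, every large set therefore has a large subset of $P_j$-diameter at most $2^{-j}$.

We construct large sets $E_j$ of $P_j$-diameter at most $2^{-j}$ such that all labels in $E_j$ are at least $j$, and each state in $E_{j+1}$ is obtained by moves from a state in $E_j$.

Choose $E_1$ among the states $\{([0,1),1,\zeta)\}$. Given $E_j$ and $\eta<\omega_1$, take $s\in E_j$ of height greater than $\eta$. While the top has height greater than $\eta$, make a move that creates only cells of height at least $\eta$. In the resulting state every cell has height $\eta$. All the original cells have been removed, so all labels are at least $j+1$. As $\eta$ varies, these states form a large set, and we choose $E_{j+1}$ inside it.

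Now take $s_j\in E_j$ and make moves until a partition $\pi_j\in\Pi$ is reached. Its labels are at least $j$. The partition $\pi_{j+1}$ is obtained by moves from some $s_j'\in E_j$. By (2.2),
$$P_j(\pi_j,\pi_{j+1})\le P_j(\pi_j,s_j)+P_j(s_j,s_j')+P_j(s_j',\pi_{j+1})\le5\cdot2^{-j}.$$
Thus each sequence $(F_i(\pi_j))_j$ is Cauchy for each $p_k$. Pass to a subsequence along which all these sequences converge weakly. Weak lower semicontinuity of $p_k$ gives the conclusion. □

**Lemma 2.2.** *For every countable $\xi$, every finite sum of members of $\mathfrak S_\xi(X)$ has property* (M).

*Proof.* We use induction on $\xi$. Let $q_1,\dots,q_r\in\mathfrak S_\xi(X)$. After passing to equivalent seminorms, we may assume that $q_l\le\|\cdot\|$ and that all $q_l$ are asymptotically smooth modulo one countable family $\mathcal P\subset\bigcup_{\eta<\xi}\mathfrak S_\eta(X)$. Enumerate $\mathcal P$, appending zero seminorms if it is finite, and let $p_k$ be the sum of the first $k$ terms. Each $p_k$ is zero or is covered by the induction hypothesis. Hence Lemma 2.1 applies to $(p_k)$.

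Fix $\varepsilon>0$ and a countable family $\mathcal F$ of nonexpansive mappings. Choose $N$ so large that (1.5) holds for every $q_l$ with $t=1/(\varepsilon N)$. Let $\pi^1*\cdots*\pi^N$ be the partition obtained by placing a rescaled copy of $\pi^i$ on $[(i-1)/N,i/N)$. For $F\in\mathcal F$, the mapping
$$F^{(N)}(\pi^1,\dots,\pi^N)=F(\pi^1*\cdots*\pi^N)$$
is $1/N$-Lipschitzian in each variable.

For $i=N,N-1,\dots,1$, apply Lemma 2.1 to the countable family of all mappings $F^{(i)}(\pi^1,\dots,\pi^{i-1},\cdot)$. It gives a sequence $\pi_n^i\to\infty$ and weak limits $F^{(i-1)}(\pi^1,\dots,\pi^{i-1})$. These limits are again $1/N$-Lipschitzian in each variable. The last one, $F^{(0)}$, is a point of $X$.

Put
$$v_i^F=N\big(F^{(i)}(\pi^1_{n_1},\dots,\pi^i_{n_i})-F^{(i-1)}(\pi^1_{n_1},\dots,\pi^{i-1}_{n_{i-1}})\big).$$
Then $\|v_i^F\|\le1$. When $n_1,\dots,n_{i-1}$ are fixed and $n_i\to\infty$, the vector $v_i^F$ tends to zero weakly and in every seminorm of $\mathcal P$. If $q_l(x)\le R$ with $R\ge1$, then (1.5), applied to $x/R$ and $v_i^F/R$, gives
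$$\limsup_{n_i\to\infty}q_l(x+tv_i^F)\le R(1+1/N).$$

Given $m$, we can therefore choose $n_1,\dots,n_N$ successively so that all labels of the $\pi^i_{n_i}$ are at least $m$ and
$$q_l\big(t(v_1^F+\dots+v_i^F)\big)\le(1+2/N)^i$$
for all $i\le N$, all $l\le r$, and the first $m$ members of $\mathcal F$. For these $F$, the partition $\pi_m=\pi^1_{n_1}*\cdots*\pi^N_{n_N}$ satisfies
$$q_l(F(\pi_m)-F^{(0)})\le\frac{e^2}{Nt}=e^2\varepsilon .$$
Pass to a subsequence with $F(\pi_m)\rightharpoonup y_F$ for all $F$. Weak lower semicontinuity gives
$$\limsup_m\sum_{l\le r}q_l(F(\pi_m)-y_F)\le2re^2\varepsilon.$$
Since $\varepsilon$ was arbitrary, the proof is complete. □

**Theorem 2.3.** *Let $X$ be hierarchically smooth and let $F_1,F_2,\dots:\Pi\to X$ be Lipschitzian. Then there is a sequence $\pi_n\to\infty$ such that $(F_i(\pi_n))_n$ converges strongly for every $i$.*

*Proof.* By Lemma 2.2, the norm has property (M). Rescale the $F_i$ and apply Lemma 2.1 with $p_k=\|\cdot\|$. □

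**Remark.** For a bounded sequence $(x_k)$ and $F(\pi)=\sum_{(I,k)\in\pi}|I|x_k$, the conclusion is that of Mazur's lemma: some convex combinations of the tails converge strongly. Theorem 2.3 allows the mixture to depend nonlinearly on the weights.

## 3. Strong convergence theorem for semigroups of type $\omega$

We use the generation theorem of Crandall and Liggett together with Bénilan's uniqueness theorem.

**Lemma 3.1** ([4, 2]; see also [11]). *Suppose that $A+\omega I$ is accretive and $\overline{D(A)}\subset R(I+\lambda A)$ for all small $\lambda>0$. For $z\in\overline{D(A)}$, the limit $f(t)=\lim_n(I+\frac tnA)^{-n}z$ exists. It is the only continuous function $f:[0,\infty)\to\overline{D(A)}$ with $f(0)=z$ such that*
$$\|x-f(t)\|-\|x-f(s)\|\le\int_s^t\big(\omega\|x-f(r)\|+[x-f(r),v]\big)\,dr$$
*for all $(x,v)\in A$ and $0\le s\le t$.*

It is convenient to view (1.4) in continuous time. Associate with $\pi$ the measure
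$$m_\pi=\sum_{(I,k)\in\pi}2^{-k}|I|\sum_{j\ge1}\delta_{j2^{-k}} .$$
If $k_0$ is the least label and $h=2^{-k_0}$, then $m_\pi$ is $h$-periodic and each interval $(jh,(j+1)h]$ has mass $h$.

Consider right-continuous paths in $C$ that follow the semigroup between the atoms of $m_\pi$ and, at an atom $t$ of mass $a$, jump according to
$$y(t)=e^{-a/\lambda}y(t-)+(1-e^{-a/\lambda})u. \tag{3.1}$$
The mapping $y(0)\mapsto y(h)$ is a strict contraction. Its $(1/h)$-th iterate is the mapping $z_0\mapsto z_M$ of (1.4), so the two have the same fixed point. Hence the path starting at $J_\lambda^\pi u$ is $h$-periodic. We call it the *periodic path* of $(\pi,\lambda,u)$.

**Lemma 3.2.** *There is a constant $B(\lambda,u)$, independent of $\pi$, such that the periodic path satisfies $\|y(t)-u\|\le B(\lambda,u)$ for all $t$. Moreover,*
$$\|J_\lambda^\pi u-J_{\lambda'}^{\pi'}u'\|\le\frac{e^\omega}{1-e^{\omega-1/\lambda}}\left(\frac{\|u-u'\|}{\lambda}+B(\lambda',u')\Big(\frac{2d(\pi,\pi')}{\lambda}+\Big|\frac1\lambda-\frac1{\lambda'}\Big|\Big)\right). \tag{3.2}$$

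*Proof.* Write $b_t=m_\pi(\{t\})/\lambda$ and $\kappa=e^{\omega-1/\lambda}$. Suppose that a function $D\ge0$ grows at exponential rate at most $\omega$ between finitely many times in $(0,1]$, which include the atoms. Suppose also that $D(t)\le e^{-b_t}D(t-)+\varepsilon_t$ at those times. Then
$$D(1)\le\kappa D(0)+e^\omega\sum\varepsilon_t,\qquad \sup_{[0,1]}D\le e^\omega\Big(D(0)+\sum\varepsilon_t\Big). \tag{3.3}$$

First take $D(t)=\|y(t)-T(t)u\|$ and $R=\max_{t\le1}\|T(t)u-u\|$. We may use $\varepsilon_t=b_tR$. By periodicity,
$$D(0)=\|y(1)-u\|\le D(1)+R\le\kappa D(0)+e^\omega R/\lambda+R .$$
This bounds $D(0)$, and (3.3) gives $B(\lambda,u)$.

Next let $y'$ be the periodic path of $(\pi',\lambda',u')$, and put $b'_t=m_{\pi'}(\{t\})/\lambda'$. By (3.1),
$$y(t)-y'(t)=e^{-b_t}\big(y(t-)-y'(t-)\big)+(1-e^{-b_t})(u-u')+(e^{-b_t}-e^{-b_t'})\big(y'(t-)-u'\big).$$
For $D=\|y-y'\|$ we may therefore use $\varepsilon_t=b_t\|u-u'\|+|b_t-b_t'|B(\lambda',u')$. Each pair $(I,k)$ contributes mass $|I|$ to $(0,1]$, so
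$$\sum_{0<t\le1}|b_t-b_t'|\le\frac{2d(\pi,\pi')}{\lambda}+\Big|\frac1\lambda-\frac1{\lambda'}\Big|.$$
Since $D(1)=D(0)$, (3.3) yields (3.2). □

We can now prove the main result.

**Theorem 3.3.** *Let $C$ be a separable closed convex subset of a hierarchically smooth space, and let $\Im$ be a semigroup of type $\omega$ on $C$. There is a sequence $\pi_n\to\infty$ such that the strong limit*
$$J_\lambda u=\lim_nJ_\lambda^{\pi_n}u$$
*exists for all $u\in C$ and all $\lambda>0$ with $\lambda\omega<1$. The operator*
$$A=\Big\{\Big(J_\lambda u,\frac{u-J_\lambda u}{\lambda}\Big):u\in C,\ \lambda>0,\ \lambda\omega<1\Big\}$$
*has the following properties.*

(a) *$A+\omega I$ is accretive, and $\overline{D(A)}=C\subset R(I+\lambda A)$ for these $\lambda$.*

(b) *The exponential formula* (1.1) *holds.*

(c) *$\|T(t)x-x\|\le te^{\omega t}\|v\|$ for $(x,v)\in A$ and $t\ge0$.*

*Proof.* By (3.2), each mapping $\pi\mapsto J_\lambda^\pi u$ is Lipschitzian. Theorem 2.3 gives $\pi_n\to\infty$ along which there is strong convergence for a countable dense set of pairs $(\lambda,u)$. By (3.2) again, $J_\lambda^\pi u$ is continuous in $(\lambda,u)$, uniformly in $\pi$. Convergence therefore holds for every pair.

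Fix $(\lambda,u)$ and put $x=J_\lambda u$, $v=(u-x)/\lambda$. Let $y_n$ be the periodic path of $(\pi_n,\lambda,u)$, and let $h_n\to0$ be the corresponding period. The sizes of its jumps in $(0,h_n]$ add up to at most $h_nB(\lambda,u)/\lambda$. Hence
$$\|y_n(t)-T(t)y_n(0)\|\le e^\omega h_nB(\lambda,u)/\lambda,\qquad0\le t\le h_n.$$
Since $y_n(0)\to x$ and the orbit of $x$ is continuous, periodicity shows that $y_n(t)\to x$ uniformly in $t\ge0$. Every atom has mass $a\le h_n$. Thus (3.1) gives
$$y_n(t)-y_n(t-)=a\,(v+o(1)), \tag{3.4}$$
uniformly over the atoms.

Let $w_n$ be either $y_n-y_n'$, where $y_n'$ is the periodic path of $(\pi_n,\lambda',u')$, or $y_n-T(\cdot)z$ with $z\in C$. Write its jump at an atom $s$ of mass $a$ as $a\theta_n(s)$. If $\mu\ge h_n$, the jump of $\|w_n\|$ there is
$$a[w_n(s-),\theta_n(s)]_a\le a[w_n(s-),\theta_n(s)]_\mu .$$
Between atoms, $\|w_n\|$ is continuous and its upper right Dini derivative is at most $\omega\|w_n\|$. Therefore
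$$\|w_n(t)\|-\|w_n(0)\|\le\omega\int_0^t\|w_n(s)\|\,ds+\int_{(0,t]}[w_n(s-),\theta_n(s)]_\mu\,dm_{\pi_n}(s). \tag{3.5}$$
The function $[\cdot,\cdot]_\mu$ is Lipschitzian, and $m_{\pi_n}$ converges weakly to Lebesgue measure on $[0,t]$. Using (3.4), we let $n\to\infty$ and then $\mu\downarrow0$ in (3.5).

For the first choice of $w_n$, with $x'=J_{\lambda'}u'$ and $v'=(u'-x')/\lambda'$, we obtain
$$0\le\omega\|x-x'\|+[x-x',v-v'].$$
So $A+\omega I$ is accretive. For the second choice, we obtain
$$\|x-T(t)z\|-\|x-z\|\le\int_0^t\big(\omega\|x-T(s)z\|+[x-T(s)z,v]\big)\,ds. \tag{3.6}$$
Taking $z=x$ and applying Gronwall's inequality proves (c).

The inclusions $D(A)\subset C\subset R(I+\lambda A)$ hold by definition. To prove that $D(A)$ is dense, take $z=u$ in (3.6). Fix $t>0$, and put $g(s)=\|x-T(s)u\|$ and $\rho=\max_{s\le t}\|T(s)u-u\|$. For $s\le t$ we have $|g(s)-g(0)|\le\rho$ and
$$[x-T(s)u,v]\le[x-T(s)u,v]_\lambda\le\frac{\rho-g(s)}{\lambda}.$$
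Consequently,
$$-\rho\le\frac t\lambda\Big(\rho-(1-\lambda\omega)\big(\|J_\lambda u-u\|-\rho\big)\Big).$$
It follows that $\limsup_{\lambda\downarrow0}\|J_\lambda u-u\|\le2\rho$. Letting $t\downarrow0$ gives $J_\lambda u\to u$, which completes (a).

Finally, (3.6) and the semigroup law show that every orbit satisfies the inequalities of Lemma 3.1. This proves (b). □

**Corollary 3.4.** *Every semigroup of type $\omega$ on a closed convex subset $C$ of a hierarchically smooth space has a generator whose domain is dense in $C$.*

*Proof.* Given $u\in C$, put $C_0=\{u\}$ and $C_{n+1}=\overline{\operatorname{conv}}\bigcup_{t\ge0}T(t)C_n$. The closure of $\bigcup C_n$ is separable, convex and invariant. By Theorem 3.3(a) and (c), $u$ is a limit of points $x$ with locally Lipschitzian orbits. In a reflexive space, such an orbit is differentiable almost everywhere. Thus $T(t)x$ belongs to the domain of the generator for almost every $t$, and $T(t)x\to x$ as $t\downarrow0$. □

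**Remark.** Each $J_\lambda$ has exactly the common fixed points of $\Im$ as its fixed points. One inclusion follows from (1.4), and the other from (c). The sequence $(\pi_n)$ depends on $\Im$, and its selection is not effective.

The hypothesis on $X$ enters Theorem 3.3 only through Theorem 2.3. We do not know whether Theorem 2.3 holds in every reflexive space. If it does, so do Theorem 3.3 and Corollary 3.4.

## 4. Groups of isometries in reflexive spaces

In this section $X$ is any reflexive space, and $\{T(t):t\in\mathbb R\}$ is a group of isometries of $C$ with continuous orbits. The isometries need not be affine.

For $y\in C$, put $g_y(t)=\|T(t)y-y\|$. This function is continuous, even and subadditive, so it grows at most linearly. Let $K(y,s)$ be the set of $y'\in C$ for which there is a symmetric probability measure $\nu$ on $\mathbb R$, of variance at most $s$, such that
$$\|y'-z\|\le\int\|T(r)y-z\|\,d\nu(r)\qquad\text{for all }z\in C. \tag{4.1}$$
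We use three facts.

(K1) If $y'\in K(y,s)$, then $K(y',s')\subset K(y,s+s')$. To see this, use $\|T(r)y'-z\|=\|y'-T(-r)z\|$ and convolve the measures.

(K2) Inequality (4.1) implies $\|y'-y\|\le\int g_y\,d\nu$. Applying it twice gives $g_{y'}\le g_y*\nu*\nu$.

(K3) The set $K(y,s)$ is weakly sequentially compact. It is bounded by (K2). The measures are tight, and their bounded variances allow passage to the limit against continuous functions of linear growth. The left side of (4.1) is weakly lower semicontinuous.

**Lemma 4.1.** *Suppose that $g_y(t)\le V|t|+b$ for all $t$, where $V,b\ge0$. For all $\sigma,\varepsilon>0$ there is $y'\in K(y,4\sigma^2)$ such that*
$$g_{y'}(t)\le(V+2b/\sigma)|t|+\varepsilon\qquad(t\in\mathbb R).$$

*Proof.* Put
$$\psi_\rho(t)=V|t|+\varepsilon+b-b(1-|t|/\rho)_+^2 .$$
Choose $\rho_0\in(0,\sigma)$ with $g_y\le\varepsilon$ on $[-\rho_0,\rho_0]$. Then $g_y\le\psi_{\rho_0}$.

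Consider the pairs $(\rho,z)\in[\rho_0,\sigma]\times C$ with $g_z\le\psi_\rho$. Write $(\rho,z)\preceq(\rho',z')$ if $\rho\le\rho'$ and $z'\in K(z,4(\rho'^2-\rho^2))$. This is a partial order, by (K1) and because $K(z,0)=\{z\}$.

A chain without a largest element has a cofinal sequence $(\rho_n,z_n)$ with $\rho_n\uparrow\rho$. By (K3), a weak cluster point $z$ of $(z_n)$ exists and lies in every $K(z_n,4(\rho^2-\rho_n^2))$. The functions $\psi_{\rho_n}$ have a common Lipschitz constant, so (K2) gives $g_z\le\psi_\rho$. Thus every chain has an upper bound. By Zorn's lemma there is a maximal pair $(\rho,z)\succeq(\rho_0,y)$.

Suppose that $\rho<\sigma$. Choose $\delta\in(0,\rho)$ so small that $g_z\le\varepsilon$ on $[-2\delta,2\delta]$ and $\rho':=(\rho^2+\delta^2/16)^{1/2}\le\sigma$. The point
$$z'=\tfrac12\big(T(\delta/2)z+T(-\delta/2)z\big)$$
belongs to $K(z,4(\rho'^2-\rho^2))$, and (K2) gives
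$$g_{z'}(t)\le\tfrac14g_z(t-\delta)+\tfrac12g_z(t)+\tfrac14g_z(t+\delta). \tag{4.2}$$
This immediately yields $g_{z'}(t)\le\psi_{\rho'}(t)$ for $0\le t\le\delta$ and for $t\ge\rho'$.

For $\delta\le t\le\rho'$, put $r=1-t/\rho$ and $\beta=\delta/\rho$. Then $r_+\le1-t/\rho'\le r+\beta^2/32$, and in particular $r\ge-\beta/2$. Hence
$$\tfrac14(r+\beta)_+^2+\tfrac12r_+^2+\tfrac14(r-\beta)_+^2\ \ge\ r_+^2+\frac{\beta^2}{16}\ \ge\ (1-t/\rho')^2 .$$
The first inequality is checked separately for $r\le0$, $0\le r\le\beta$ and $r\ge\beta$. The second holds because squaring is $2$-Lipschitzian on $[0,1]$. Together with (4.2), this gives $g_{z'}\le\psi_{\rho'}$ everywhere, contrary to maximality.

Therefore $\rho=\sigma$. Since $1-(1-|t|/\sigma)_+^2\le2|t|/\sigma$, we may take $y'=z$. □

**Theorem 4.2.** *Let $\{T(t):t\in\mathbb R\}$ be a group of isometries, with continuous orbits, of a closed convex subset $C$ of a reflexive space. Then the points with Lipschitzian orbits are dense in $C$, and so is the domain of the generator.*

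*Proof.* Let $y_0\in C$ and $b>0$. Choose $\tau>0$ with $g_{y_0}\le b$ on $[-\tau,\tau]$. By subadditivity, $g_{y_0}(t)\le b|t|/\tau+b$.

Apply Lemma 4.1 repeatedly, with $\sigma=2^{-n}\tau$ and $\varepsilon=4^{-n-1}b$ at step $n=0,1,\dots$. We obtain points $y_n$ such that
$$g_{y_n}(t)\le\frac b\tau\Big(1+2\sum_{j<n}2^{-j}\Big)|t|+4^{-n}b\le\frac{5b}{\tau}|t|+4^{-n}b .$$
By (K2), $\|y_{n+1}-y_n\|\le10\cdot2^{-n}b+4^{-n}b$. Hence $y_n$ converges strongly to a point $y$ with $\|y-y_0\|\le22b$ and $g_y(t)\le5b|t|/\tau$. This proves the first assertion. The second follows as in Corollary 3.4. □
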